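# Variance Reduction without Monotonicity: Coarse Correlated Equilibria of General-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction is known to accelerate the solution of monotone variational inequalities, such as zero-sum matrix games. We show that the same acceleration is available in every extensive-form game with perfect recall, with any number of players and arbitrary payoffs. For a game with $N$ nodes and $n$ sequences, we compute an $\epsilon$-coarse correlated equilibrium in expected time $\tilde O(N+\sqrt{Nn}/\epsilon)$, up to a polynomial in the depth and the number of players. Earlier methods with a $1/\epsilon$ rate take time up to $\tilde O(Nn/\epsilon)$, and earlier sampling methods have a $1/\epsilon^2$ rate. To our knowledge the result is new even for $m\times m$ bimatrix games, where it lowers $m^2/\epsilon$ to $m^2+m^{3/2}/\epsilon$. For a fixed number of players, we also remove the dependence on the depth at the cost of a factor $n^{o(1)}$.

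## 1 INTRODUCTION

Given an operator $F$ on a compact convex set $\mathcal X$, the variational inequality (VI) problem asks for $x^*\in\mathcal X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathcal X.\tag{VI}$$
For a $k$-player game with multilinear utilities $U_i$, take $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ and $F=(-\nabla_iU_i)_i$. The solutions of (VI) are then the Nash equilibria. The operator is monotone in two-player zero-sum games, but not in general. The standard tractable target for general games is an *$\epsilon$-coarse correlated equilibrium* ($\epsilon$-CCE): a distribution over profiles $x$ such that
$$\mathbb E\,[U_i(y,x_{-i})-U_i(x)]\le\epsilon\quad\forall i,\ \forall y\in\mathcal X_i.\tag{CCE}$$
In a two-player zero-sum game, the marginals of an $\epsilon$-CCE form a $2\epsilon$-Nash equilibrium.

We are interested in extensive-form games (EFGs), where $F$ is a finite sum with one term for each leaf of the game tree. The size $N$ of the tree is often far larger than the dimension $n$ of $\mathcal X$, so variance reduction is a natural tool. Nan, Gao and Kroer [1] applied the SVRG extragradient method of [2] to zero-sum EFGs. They proved linear convergence under an error bound, but with the time complexity of deterministic extragradient, and they observed no gain on Leduc poker. They asked for better gradient estimators or adaptive stepsizes for EFGs.

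We give an estimator and a stepsize rule with a provable gain, and the gain does not require monotonicity. Our main result (Corollary 1) is that an $\epsilon$-CCE of any $k$-player EFG of depth $H$ can be computed in expected time
$$\tilde O\big(kHN+k^3H^{9/2}\sqrt{Nn}/\epsilon\big).$$
The table compares this with earlier bounds for fixed $k$ and $H$, omitting logarithms. Here $|\mathcal V|$ is the largest number of reduced pure strategies of a player, and $\log|\mathcal V|$ can be of order $n$.

| Method | General EFG | $m\times m$ bimatrix | 3 players, $m$ correlated types each, 2 actions |
|---|---|---|---|
| Full gradients [3] | $N\log\lvert\mathcal V\rvert/\epsilon$ | $m^2/\epsilon$ | $m^4/\epsilon$ |
| Sampled plays [4] | $n/\epsilon^2$ | $m/\epsilon^2$ | $m/\epsilon^2$ |
| This paper | $N+\sqrt{Nn}/\epsilon$ | $m^2+m^{3/2}/\epsilon$ | $m^3+m^2/\epsilon$ |

For $\epsilon\ge\sqrt{n/N}$, our bound is the time needed to read the game. For smaller $\epsilon$, it improves on both earlier bounds.

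The algorithm runs in continuous time and stores a separate snapshot for each leaf. Each leaf is refreshed at a rate set by its current importance. We first show that each player's regret is bounded by a small multiple of the total movement of all players, minus that player's own movement (Theorem 1). We then slow down players who move too much, which bounds every regret separately (Theorem 2).

Finally, for fixed $k$ we replace the polynomial in $H$ by $2^{O(\sqrt{\log n})}$ (Theorem 3). The results are theoretical: constants are not optimized, and we report no experiments.

## 2 RELATED WORK

For zero-sum matrix games with $N$ nonzero entries and $n$ actions, Carmon et al. [5] obtained time $\tilde O(N+\sqrt{Nn}/\epsilon)$. Alacaoglu and Malitsky [2] extended this speedup to monotone VIs, and Lu and Yang [6] combined it with restarts for sharp problems. These analyses control the sum of the players' regrets. That suffices in zero-sum games, but a CCE requires a bound for each player.

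In general-sum games, fast rates have come from full gradients. Syrgkanis et al. [7] introduced regret bounds with a negative movement term, and Daskalakis et al. [8] obtained polylogarithmic regret. For EFGs, Fan, Kroer and Farina [3] reached the rate $O(k\log|\mathcal V|\log T/T)$. They also showed that no regularizer has a diameter-to-strong-convexity ratio much below $\log|\mathcal V|$. We avoid this factor by updating different parts of the tree at different rates.

Sampling methods for EFGs include Monte Carlo CFR [9] and its variant with baselines [10]. Bai et al. [4] showed that $\tilde O(\mathrm{poly}(H)\,n/\epsilon^2)$ sampled plays suffice for a CCE.

Several of our ingredients are adapted from earlier work:

- The regularizer is a dilated entropy [11], with balanced weights in the manner of [4, 12].
- The table of snapshots comes from SAGA [13], and the pull towards a snapshot is a leafwise, entropic form of the one in [2].
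- Biasing an estimator upwards to obtain high-probability bounds goes back to Exp3.P [14].
- Slowing down players with negative regret is the principle of cautious optimism [15].
- The depth reduction follows the balancing of arithmetic formulas [16].

The main new steps are the estimator of Section 4, its variance bound (Lemma 3), and the resulting regret bound for each player.

## 3 PRELIMINARIES

We use the sequence form [17]. Each information set $I$ of player $i$ has a parent sequence $p(I)$, and each action $a$ at $I$ defines a sequence $Ia$. Let $\Sigma_i$ be the set of nonempty sequences of player $i$, and let $\emptyset$ be the empty sequence. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$. Behavioral probabilities $\pi_{Ia}$ define a strategy $x_i\in\mathcal X_i\subset\mathbb R^{\Sigma_i}$ through $x_\emptyset=1$ and $x_{Ia}=x_{p(I)}\pi_{Ia}$.

Each leaf $\ell$ has a chance weight $c_\ell>0$. For each player it also has a last sequence $\sigma_i(\ell)$ and a payoff $u_i(\ell)\in[0,1]$. Put
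$$P_\ell(x)=c_\ell\prod_ix_{\sigma_i(\ell)},\qquad U_i(x)=\sum_\ell u_i(\ell)P_\ell(x).$$
Let $S_\ell$ be the set of nonempty prefixes of $\sigma_1(\ell),\dots,\sigma_k(\ell)$, and let $\mathcal L_\sigma=\{\ell:\sigma\in S_\ell\}$. For $\sigma\in S_\ell$ and positive $x$, define $Q_{\ell\sigma}(x)=P_\ell(x)/x_\sigma$. This depends only on the coordinates in $S_\ell$. The gradient $G_i=\nabla_iU_i$ has entries
$$G_\sigma(x)=\sum_{\ell:\,\sigma_i(\ell)=\sigma}u_i(\ell)\,Q_{\ell\sigma}(x).$$

**Assumption 1.** Every information set has two actions, $0$ and $1$.

**Assumption 2.** $\sum_\ell P_\ell(x)=1$ for every profile $x$.

**Assumption 3.** There are at most $N$ leaves and at most $n$ nonempty sequences in total, with $k\le n\le N$. Every sequence has length at most $H$, and $|S_\ell|\le H$ for all $\ell$.

**Assumption 4.** Given constant-time access to the behavioral probabilities of a profile $x$, a leaf can be drawn with probabilities $P_\ell(x)$ in time $t_{\rm s}$.

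Every game tree with perfect recall can be put in this form. Delete forced moves, chance moves of probability zero, and players who never move. Then replace each remaining decision by a balanced tree of binary decisions of the same player. This preserves the CCEs, at most doubles the numbers of nodes and sequences, and multiplies the depth by $O(\log n)$. Playing the game once gives $t_{\rm s}=\tilde O(H)$.

We count arithmetic operations, comparisons, $\exp$, $\ln$ and uniform random reals at unit cost. We take $\epsilon,\delta\in(0,1)$, where $\delta$ is the failure probability, and $\tilde O$ hides powers of $\log(N/(\epsilon\delta))$. The regret of player $i$ along a path $x(\cdot)$ is
$$\mathrm{Reg}_i(t)=\max_{y\in\mathcal X_i}\int_0^t\langle G_i(x(s)),\,y-x_i(s)\rangle\,ds.$$
If $\mathrm{Reg}_i(T)\le\epsilon T$ for all $i$, then the law of $x(t)$, with $t$ uniform in $[0,T]$, is an $\epsilon$-CCE.

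## 4 ALGORITHM

**Weights.** Give each nonempty sequence the size
$$s_\sigma=|\mathcal L_\sigma|+\frac{2N}{n}\,|\{\tau:\tau\succeq\sigma\}|,$$
and let $s_I=s_{I0}+s_{I1}$. Let $\mu$ be the profile with behavioral probabilities $s_{Ia}/s_I$, and define
$$\nu_\sigma=\frac1{3N\mu_\sigma},\qquad\omega_\sigma=s_\sigma\nu_\sigma.$$

**Lemma 1.** *For every player $i$, the following hold.*

*(a) For all $\sigma\in\Sigma_i$, we have $s_\sigma\ge2$, $\ |\mathcal L_\sigma|\nu_\sigma\le\omega_\sigma$ and $\mu_\sigma\omega_\sigma\ge2/(3n)$.*

*(b) $\omega_{I0}=\omega_{I1}=:\omega_I$. If $\sigma\preceq\tau$, then $\omega_\tau\le\omega_\sigma\le1$. Also $\mu_\sigma\ge1/(3N)$.*

*(c) $\sum_{\sigma\in\Sigma_i}\omega_\sigma y_\sigma\le H$ for all $y\in\mathcal X_i$.*

**Strategies.** A vector $\theta$, indexed by the nonempty sequences, defines scores from the bottom up:
$$V_\sigma=\theta_\sigma+\sum_{I:\,p(I)=\sigma}V_I,\qquad V_I=2H\omega_I\ln\sum_a\frac{s_{Ia}}{s_I}\exp\Big(\frac{V_{Ia}}{2H\omega_I}\Big).\tag{1}$$
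The map $\theta\mapsto(V_\sigma)_\sigma$ is a bijection, so we may specify a change in either vector. The current profile $x$ has behavioral probabilities
$$\pi_{Ia}=\frac{s_{Ia}}{s_I}\exp\Big(\frac{V_{Ia}-V_I}{2H\omega_I}\Big).$$

**Estimator.** Each leaf stores a snapshot $w^\ell$, which is the restriction to $S_\ell$ of an earlier profile. Given a parameter $K$, define its refresh rate by
$$q_\ell=K\big(r_\ell(x)+r_\ell(w^\ell)\big),\qquad r_\ell(x)=\sum_{\sigma\in S_\ell}\mu_\sigma Q_{\ell\sigma}(x).\tag{2}$$
For $\sigma\in S_\ell\cap\Sigma_i$, let $\sigma^+$ be the next sequence of player $i$ in $S_\ell$, if there is one. Given a stepsize $\eta_i$, define
$$Y_{\ell\sigma}=\begin{cases}Q_{\ell\sigma}(x)&\text{if }\sigma=\sigma_i(\ell),\\ \pi_{\sigma^+}Q_{\ell\sigma^+}(w^\ell)&\text{otherwise,}\end{cases}\qquad \xi_{\ell\sigma}=\eta_iu_i(\ell)\,\frac{Y_{\ell\sigma}-Q_{\ell\sigma}(w^\ell)}{\omega_\sigma q_\ell}.\tag{3}$$
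The movement since the last refresh is
$$d_{\ell\sigma}=\nu_\sigma\Big(\sqrt{x_\sigma}-\sqrt{w^\ell_\sigma}\Big)^2,\qquad d_\ell=\sum_{\sigma\in S_\ell}d_{\ell\sigma}.$$

> **Algorithm 1: Leafwise variance reduction (one round)**
>
> **Input:** stepsizes $\eta_1,\dots,\eta_k\in(0,1]$ and rate parameter $K$.
>
> 1. Start with $\theta=0$, so that $x=\mu$. Set $w^\ell=\mu|_{S_\ell}$ for all $\ell$ and $D_i=0$ for all $i$.
> 2. Between events, the score of each $\sigma\in\Sigma_i$ grows at the constant speed
> $$\dot V_\sigma=\eta_i\sum_{\ell\in\mathcal L_\sigma}u_i(\ell)\,Q_{\ell\sigma}(w^\ell).$$
> 3. An event occurs at leaf $\ell$ with intensity $q_\ell$. Using the values just before the event, for every $i$ and $\sigma\in S_\ell\cap\Sigma_i$ set
> $$\theta_\sigma\leftarrow\theta_\sigma+\omega_\sigma(\xi_{\ell\sigma}+\xi_{\ell\sigma}^2)+\nu_\sigma\ln\frac{w^\ell_\sigma}{x_\sigma},\qquad D_i\leftarrow D_i+d_{\ell\sigma},\qquad w^\ell_\sigma\leftarrow x_\sigma.$$

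In Step 3, the term $\xi_{\ell\sigma}$ corrects the stale speeds in expectation. The term $\xi_{\ell\sigma}^2$ adds an upward bias, and the logarithm pulls the strategy towards the old snapshot. Since the scores are piecewise linear in time, the process can be simulated exactly without any work between events (Lemma 4).

## 5 REGRET BOUND FOR ONE ROUND

Our Lyapunov function is built from $\Phi_i(\theta)=\sum_IV_I$, where the sum is over the information sets of player $i$ with $p(I)=\emptyset$. Applying the Gibbs variational principle to (1) from the bottom up gives
$$\Phi_i(\theta)=\max_{y\in\mathcal X_i}\Big\{\langle\theta,y\rangle-2H\sum_{Ia\in\Sigma_i}\omega_Iy_{Ia}\ln\frac{y_{Ia}/y_{p(I)}}{s_{Ia}/s_I}\Big\}.\tag{4}$$
In particular $\Phi_i$ is convex, $\Phi_i(0)=0$ and $\nabla\Phi_i(\theta)=x_i$. The next lemma bounds the effect of a sparse update. Here $e_\sigma$ is a coordinate vector.

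**Lemma 2.** *Let $\sigma_1,\dots,\sigma_r\in\Sigma_i$, with repetitions allowed and $r\le2H$. For all real $\beta_1,\dots,\beta_r$,*
$$\Phi_i\Big(\theta+\sum_j\omega_{\sigma_j}\beta_je_{\sigma_j}\Big)-\Phi_i(\theta)\le\sum_j\omega_{\sigma_j}x_{\sigma_j}(e^{\beta_j}-1).$$

The key estimate is that the noise of each event is paid for by the movement recorded at the same event. The snapshot need not be close to the current profile.

**Lemma 3.** *In every state of Algorithm 1, for all $\ell$ and $\sigma\in S_\ell$,*
$$|\xi_{\ell\sigma}|\le\frac{3n}{2K},\qquad\omega_\sigma x_\sigma\xi_{\ell\sigma}^2\le\frac{72Nn}{K^2}\,d_\ell.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $K\ge3n$ and $\Lambda\ge\ln(3N)$. With probability at least $1-2ne^{-\Lambda}$, Algorithm 1 satisfies, for all $t\ge0$ and all $i$,*
$$\eta_i\,\mathrm{Reg}_i(t)\le6H^2\Lambda-D_i(t)+\frac{360HNn}{K^2}\sum_{j=1}^kD_j(t).\tag{5}$$

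**Proof sketch of Theorem 1.** The upward bias makes $\theta_\sigma$ dominate $\eta_i\int G_\sigma$ up to $2\omega_\sigma\Lambda$, for all $\sigma$ at once. By (4), the scaled payoff of every deviation is then at most $\Phi_i+O(H^2\Lambda)$. We compare the realized payoff with
$$E_i=\Phi_i(\theta)+\sum_{\sigma\in\Sigma_i}\nu_\sigma\sum_{\ell\in\mathcal L_\sigma}w^\ell_\sigma.\tag{6}$$
The pull and the refresh together lower $E_i$ by at least the movement of player $i$. Lemma 3 bounds the remaining second-order terms. The full proof is in Appendix A.

**Remark.** The last term of (5) is small once $K$ is of order $\sqrt{Nn}$. A unit of time therefore costs about $\sqrt{Nn}$ events, whereas a full gradient costs $N$ operations.

## 6 CONVERGENCE IN GENERAL-SUM GAMES

Summing (5) bounds the total regret, but one player may still be harmed by the movement of another. By (5), however, a player who moves a great deal has negative regret. That player can afford a smaller stepsize. Set
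$$R=k\lceil\log_2(8/\epsilon)\rceil,\qquad\Lambda=\ln(3NR/\delta),\qquad C=6H^2\Lambda,$$
$$B=3RC,\qquad T=B/\epsilon,\qquad K=40\sqrt{kRHNn}.$$

> **Algorithm 2: Restarts with stepsize halving**
>
> 1. Set $\eta_i=1$ for all $i$.
> 2. Repeat at most $R$ times: run Algorithm 1 afresh until the total time over all rounds reaches $T$, or some $D_i\ge B$. In the first case, stop. In the second, halve $\eta_i$ for one such $i$.
> 3. Return the uniform distribution over the concatenated path $x(\cdot)$.

The path is stored as the breakpoints of the scores. To sample from the output, draw a time $t$ and look up the behavioral probabilities at $t$ by binary search.

**Theorem 2.** *Let Assumptions 1–3 hold. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-CCE.*

It remains to bound the work. Stale snapshots can have large rates in (2), but their events can be charged to the other events.

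**Lemma 4.** *Under Assumptions 1–4, Algorithm 2 can be simulated exactly in expected time*
$$\tilde O\big((RN+kHKT)(H+t_{\rm s})\big).$$

**Corollary 1.** *Consider a $k$-player general-sum EFG with perfect recall, $N$ nodes, $n$ sequences, depth $H$ and payoffs in $[0,1]$. With probability at least $1-\delta$, an $\epsilon$-CCE can be computed in expected time*
$$\tilde O\Big(kHN+k^3H^{9/2}\,\frac{\sqrt{Nn}}{\epsilon}\Big).$$

The proofs are in Appendix B.

## 7 GAMES OF ARBITRARY DEPTH

Corollary 1 is weak for very deep trees. Assumptions 1–4 concern only the sequence form, so we may replace each player's decision problem by an equivalent shallow one.

**Lemma 5.** *Let $b\ge2$ and $g\ge0$ be integers, and consider a decision problem with $m\le b^g$ binary information sets. In time $2^{O(g)}m$, one can construct*

- *a decision problem with at most $2^gm$ binary information sets and depth at most $4bg+1$, and*
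- *for each original sequence $\sigma$, a list $\mathrm{Rep}(\sigma)$ of at most $2^g$ new sequences,*

*such that the linear map $x_\sigma=\sum_{\sigma'\in\mathrm{Rep}(\sigma)}x'_{\sigma'}$ sends the new strategy set onto the original one.*

**Theorem 3.** *Fix the number of players. For every EFG as in Corollary 1, of any depth, an $\epsilon$-CCE can be computed with probability at least $1-\delta$ in expected time*
$$2^{O(\sqrt{\log n})}\cdot\tilde O\big(N+\sqrt{Nn}/\epsilon\big).$$

The proofs are in Appendix C.

**Remark.** The algorithm is centralized and its regret is measured in continuous time, so it does not contradict the online lower bounds of [3]. We do not know whether the same running time is possible for extensive-form correlated equilibria.

## References

[1] T. Nan, Y. Gao, C. Kroer. Convergence of SVRG-extragradient for variational inequalities: error bounds and increasing iterate averaging. arXiv:2306.01796.

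[2] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT 2022.

[3] Z. Fan, C. Kroer, G. Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. NeurIPS 2024.

[4] Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML 2022.

[5] Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS 2019.

[6] H. Lu, J. Yang. Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. arXiv:2111.05530.

[7] V. Syrgkanis, A. Agarwal, H. Luo, R. Schapire. Fast convergence of regularized learning in games. NeurIPS 2015.

[8] C. Daskalakis, M. Fishelson, N. Golowich. Near-optimal no-regret learning in general games. NeurIPS 2021.

[9] M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NeurIPS 2009.

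[10] M. Schmid et al. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. AAAI 2019.

[11] S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. Math. Oper. Res., 2010.

[12] C. Fiegel et al. Adapting to game trees in zero-sum imperfect information games. ICML 2023.

[13] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS 2014.

[14] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[15] A. Soleymani, G. Piliouras, G. Farina. Faster rates for no-regret learning in general games via cautious optimism. STOC 2025.

[16] N. Bshouty, R. Cleve, W. Eberly. Size-depth tradeoffs for algebraic formulas. SIAM J. Comput., 1995.

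[17] B. von Stengel. Efficient computation of behavior strategies. Games Econ. Behav., 1996.

[18] P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981.

---

# Supplementary Materials

## A REGRET ANALYSIS FOR ONE ROUND

### Proof of Lemma 1

Part (a) follows from $s_\sigma\ge\max\{|\mathcal L_\sigma|,2N/n\}$, $\ n\le N$ and $\mu_\sigma\omega_\sigma=s_\sigma/(3N)$.

Since $\mu_{Ia}=\mu_{p(I)}s_{Ia}/s_I$, we have $\omega_{Ia}=s_I/(3N\mu_{p(I)})$, which does not depend on $a$. Put $s_\emptyset=3N$ and $\omega_\emptyset=1$. Each set $S_\ell\cap\Sigma_i$ is a chain. Hence distinct sequences $Ia\in\Sigma_i$ with $p(I)=\sigma$ have disjoint sets of leaves, as well as disjoint sets of descendants. This gives $\sum_{I:\,p(I)=\sigma}s_I\le s_\sigma$, and so
$$\sum_{I:\,p(I)=\sigma}\omega_I\le\omega_\sigma\qquad\text{for all }\sigma\in\Sigma_i\cup\{\emptyset\}.\tag{7}$$
Thus $\omega$ is nonincreasing along sequences and at most $1$. Therefore $\mu_\sigma=s_\sigma/(3N\omega_\sigma)\ge1/(3N)$, which proves (b).

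Let $W_h$ be the sum of $\omega_\sigma y_\sigma$ over the sequences of length $h$. By (7) and $y_{I0}+y_{I1}=y_{p(I)}$, we have $W_{h+1}\le W_h\le W_0=1$. Summing over $h=1,\dots,H$ proves (c). ∎

### Proof of Lemma 2

Fix $\sigma$, with prefixes $\emptyset=\tau_0\prec\tau_1\prec\dots\prec\tau_h=\sigma$. Since $\partial V_I/\partial V_{Ia}=\pi_{Ia}$, we have $\partial V_{\tau_j}/\partial\theta_\sigma=x_\sigma/x_{\tau_j}$. No other sequence has a score depending on $\theta_\sigma$. By Lemma 1(b),
$$\frac{\partial\ln x_\sigma}{\partial\theta_\sigma}=\sum_{j=1}^h\frac{1-\pi_{\tau_j}}{2H\omega_{\tau_j}}\cdot\frac{x_\sigma}{x_{\tau_j}}\le\frac1{2H\omega_\sigma}\sum_{j=1}^h\Big(\frac{x_\sigma}{x_{\tau_j}}-\frac{x_\sigma}{x_{\tau_{j-1}}}\Big)\le\frac1{2H\omega_\sigma}.$$
So $f(\beta)=\Phi_i(\theta+2H\omega_\sigma\beta e_\sigma)$ has $f'>0$ and $(\ln f')'\le1$. It follows that $f'(\beta)\le f'(0)e^\beta$ for $\beta\ge0$, and that the reverse inequality holds for $\beta\le0$. In both cases,
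$$f(\beta)-f(0)\le2H\omega_\sigma x_\sigma(e^\beta-1).$$
Pad the list with zeros so that $r=2H$. The point in the lemma is the average of the $2H$ points $\theta+2H\omega_{\sigma_j}\beta_je_{\sigma_j}$. Convexity of $\Phi_i$ completes the proof. ∎

### Proof of Lemma 3

Fix $\ell$ and drop it from the notation. For $\tau\in S$, define
$$m_\tau=\max\{x_\tau,w_\tau\},\qquad\rho_\tau=\frac{|x_\tau-w_\tau|}{m_\tau},\qquad\bar Q_\tau=\max\{Q_\tau(x),Q_\tau(w)\}.$$
Let $\rho=\min\{1,\sum_\tau\rho_\tau\}$ and $\bar P=\max\{P(x),P(w)\}$.

Since $(\sqrt{x_\tau}-\sqrt{w_\tau})^2\ge m_\tau\rho_\tau^2/4$, we have
$$\sum_\tau\frac{m_\tau\rho_\tau^2}{\mu_\tau}\le12Nd.\tag{8}$$
By (2),
$$\frac qK\ge\sum_\tau\mu_\tau\bar Q_\tau\ge\bar P\sum_\tau\frac{\mu_\tau}{m_\tau}.\tag{9}$$
Combining (8) and (9) by the Cauchy–Schwarz inequality gives
$$\frac{\rho^2\bar P}{q}\le\frac{12Nd}{K}.\tag{10}$$

Now fix $\sigma\in S\cap\Sigma_i$. If $\sigma$ is the last sequence of player $i$, the ratio $Y_\sigma/Q_\sigma(w)$ is the product of $x_\tau/w_\tau$ over the nonempty last sequences $\tau$ of the other players. Otherwise it equals $(x_{\sigma^+}/w_{\sigma^+})(w_\sigma/x_\sigma)$. In both cases it is a product of factors $(x_\tau/w_\tau)^{\pm1}$ over distinct $\tau\in S$. The ratio and its inverse are therefore at least $\prod_\tau(1-\rho_\tau)\ge1-\rho$, and
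$$|Y_\sigma-Q_\sigma(w)|\le\rho\max\{Y_\sigma,Q_\sigma(w)\}.$$

By (3), this maximum is at most $(x_\tau/x_\sigma)\bar Q_\tau$ for some $\tau\in\{\sigma,\sigma^+\}$. Fix such a $\tau$. It satisfies $x_\tau\le x_\sigma$ and $\omega_\tau\le\omega_\sigma$. Using $\eta_iu_i(\ell)\le1$, (9) and Lemma 1(a), we obtain
$$|\xi_\sigma|\le\frac{\rho\,\bar Q_\tau}{\omega_\tau q}\le\frac{\rho}{K\mu_\tau\omega_\tau}\le\frac{3n\rho}{2K},\qquad\omega_\sigma x_\sigma|\xi_\sigma|\le\frac{\rho\,x_\tau\bar Q_\tau}{q}.$$
This proves the first claim. Multiplying the two bounds reduces the second claim to
$$\frac{\rho^2x_\tau\bar Q_\tau}{q}\le\frac{48Nd}{K}.\tag{11}$$

- If $x_\tau\le2w_\tau$, then $x_\tau\bar Q_\tau\le2\bar P$, and (11) follows from (10).
- If $x_\tau>2w_\tau$, then $m_\tau=x_\tau$ and $\rho_\tau>1/2$, so (8) gives $x_\tau/\mu_\tau\le48Nd$. Since $\bar Q_\tau/q\le1/(K\mu_\tau)$ by (9), inequality (11) follows again. ∎

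### Proof of Theorem 1

We have $Q_{\ell\sigma}\le1$, so $q_\ell\le2KH$ and the process has finitely many events in finite time. Write $\sum_{\rm ev}$ for a sum over the events up to time $t$, with each summand evaluated at the leaf of the event just before it occurs. Set $\xi_{\ell\sigma}=d_{\ell\sigma}=0$ for $\sigma\notin S_\ell$. By Lemma 3, $|\xi_{\ell\sigma}|\le1/2$.

We use the exponential martingale of a point process [18]. If the processes $J_\ell$ are predictable and $|J_\ell|\le1/2$, then
$$\prod_{\rm ev}(1+J_\ell)\cdot\exp\Big(-\int_0^t\sum_\ell q_\ell J_\ell\Big)$$
is a nonnegative martingale starting at $1$. By Ville's inequality, it ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Since $\ln(1+J)\ge J-J^2$, outside this event we have
$$\sum_{\rm ev}(J_\ell-J_\ell^2)\le\int_0^t\sum_\ell q_\ell J_\ell+\Lambda\qquad\text{for all }t.\tag{12}$$
We apply (12) once for each sequence and once for each player. This makes at most $2n$ applications.

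*Step 1: the correction is unbiased.* Between events, (1) gives
$$\dot\theta_\sigma=\dot V_\sigma-\sum_{I:\,p(I)=\sigma}\sum_a\pi_{Ia}\dot V_{Ia}.$$
A leaf $\ell\in\mathcal L_\sigma$ either has $\sigma_i(\ell)=\sigma$, or lies in exactly one of the sets $\mathcal L_{Ia}$ with $p(I)=\sigma$. In the second case $Ia=\sigma^+$. Substituting the speeds from Algorithm 1 and comparing with (3) yields
$$\eta_iG_\sigma(x)-\dot\theta_\sigma=\omega_\sigma\sum_\ell q_\ell\,\xi_{\ell\sigma}.\tag{13}$$

*Step 2: the payoff of a deviation.* Apply (12) with $J_\ell=-\xi_{\ell\sigma}$. By (13),
$$\eta_i\int_0^tG_\sigma\le\int_0^t\dot\theta_\sigma+\omega_\sigma\sum_{\rm ev}(\xi_{\ell\sigma}+\xi_{\ell\sigma}^2)+\omega_\sigma\Lambda.$$
The logarithmic terms added to $\theta_\sigma$ telescope for each leaf. Hence the right-hand side equals
$$\theta_\sigma(t)+\nu_\sigma\sum_{\ell\in\mathcal L_\sigma}\ln\frac{w^\ell_\sigma(t)}{\mu_\sigma}+\omega_\sigma\Lambda.$$
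By Lemma 1(a,b) and $w^\ell_\sigma\le1$, this is at most $\theta_\sigma(t)+2\omega_\sigma\Lambda$.

Each logarithm in (4) is at most $\Lambda$, because $s_{Ia}/s_I\ge\mu_{Ia}\ge1/(3N)$. Lemma 1(c) now gives, for every $y\in\mathcal X_i$,
$$\eta_i\int_0^t\langle G_i,y\rangle\le\langle\theta(t),y\rangle+2H\Lambda\le\Phi_i(\theta(t))+2H^2\Lambda+2H\Lambda.\tag{14}$$

*Step 3: the Lyapunov function.* The function $E_i$ in (6) satisfies $E_i\ge\Phi_i$, and $E_i(0)\le H$ by Lemma 1(a,c). Between events, $\dot E_i=\langle\dot\theta,x_i\rangle$.

At an event, apply Lemma 2 with two terms for each $\sigma\in S_\ell\cap\Sigma_i$, namely $\beta=\xi_{\ell\sigma}+\xi_{\ell\sigma}^2$ and $\beta=s_\sigma^{-1}\ln(w^\ell_\sigma/x_\sigma)$. Dropping indices, the jump of $E_i$ is at most the sum over these $\sigma$ of
$$\omega x\big(e^{\xi+\xi^2}-1\big)+\nu x\,s\big((w/x)^{1/s}-1\big)+\nu(x-w).$$
Since $e^\beta\le1+\beta+\beta^2$ for $\beta\le1$, the first term is at most $\omega x(\xi+4\xi^2)$. For $z>0$, the function $s\mapsto s(z^{1/s}-1)$ is nonincreasing. As $s\ge2$, the other two terms sum to at most
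$$2\nu(\sqrt{xw}-x)+\nu(x-w)=-d_{\ell\sigma}.$$
Write $A_i=\sum_{\rm ev}\sum_{\sigma\in\Sigma_i}\omega_\sigma x_\sigma\xi_{\ell\sigma}^2$. We have shown that
$$\Phi_i(\theta(t))\le H+\int_0^t\langle\dot\theta,x_i\rangle+\sum_{\rm ev}\sum_{\sigma\in\Sigma_i}\omega_\sigma x_\sigma\xi_{\ell\sigma}+4A_i-D_i(t).\tag{15}$$

*Step 4: the realized payoff.* Let $J_\ell=H^{-1}\sum_{\sigma\in\Sigma_i}\omega_\sigma x_\sigma\xi_{\ell\sigma}$. By Lemma 1(c) and the Cauchy–Schwarz inequality,
$$|J_\ell|\le\tfrac12,\qquad HJ_\ell^2\le\sum_{\sigma\in\Sigma_i}\omega_\sigma x_\sigma\xi_{\ell\sigma}^2.$$
Thus (12) and (13) give
$$\sum_{\rm ev}\sum_{\sigma\in\Sigma_i}\omega_\sigma x_\sigma\xi_{\ell\sigma}\le\int_0^t\langle\eta_iG_i-\dot\theta,x_i\rangle+H\Lambda+A_i.\tag{16}$$
Combining (14)–(16),
$$\eta_i\,\mathrm{Reg}_i(t)\le2H^2\Lambda+3H\Lambda+H+5A_i-D_i(t).$$
The first three terms sum to at most $6H^2\Lambda$. Lemma 3 and $|S_\ell|\le H$ give $A_i\le72HNnK^{-2}\sum_jD_j(t)$. This proves (5). ∎

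## B CONVERGENCE IN GENERAL-SUM GAMES

### Proof of Theorem 2

Apply Theorem 1 to each round, conditionally on the earlier rounds. With probability at least $1-2nRe^{-\Lambda}\ge1-\delta$, inequality (5) holds throughout every round. Assume that it does.

One event raises $D_j$ by at most $H$, since $\nu_\sigma\le1$. At the end of a round we therefore have
$$\sum_jD_j\le k(B+H)\le4kRC.$$
The choice of $K$ gives $360HNn/K^2\le1/(4kR)$. By (5), the regret of player $i$ within the round is at most $(2C-D_i)/\eta_i$.

Let $M_i$ be the value of $1/\eta_i$ when the algorithm ends. Over at most $R$ rounds, the terms $2C/\eta_i$ sum to at most $2RCM_i$. In each round after which $\eta_i$ was halved, $D_i\ge B$. So the terms $D_i/\eta_i$ sum to at least
$$B(1+2+\dots+M_i/2)=B(M_i-1).$$
Regret is subadditive over time intervals. On the concatenated path,
$$\mathrm{Reg}_i\le2RCM_i-B(M_i-1)=B-RCM_i.\tag{17}$$

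The path has duration at most $T$ and payoffs lie in $[0,1]$, so $\mathrm{Reg}_i\ge-T$. Hence (17) gives $M_i\le3+3/\epsilon<8/\epsilon$ for every $i$. If all $R$ rounds had ended with a halving, some player would have $M_i\ge2^{R/k}\ge8/\epsilon$. Therefore the algorithm reaches time $T$. By (17), every player has regret at most $B=\epsilon T$. ∎

### Proof of Lemma 4

*Updating the state.* Store each $V_\sigma$ as an affine function of time. Any $V_I$ or $\pi_{Ia}$ is then available in constant time, and $\theta$ need not be stored.

An event at $\ell$ changes scores and speeds only on $S_\ell$. Process each player's chain from the bottom up. By (1), the change in $V_\sigma$ is the prescribed change in $\theta_\sigma$, plus the change in $V_I$ at the information set of $\sigma^+$, if there is one. One summand of the speed $\dot V_\sigma$ is replaced. This takes time $O(H)$, including recording the breakpoints. Starting a round takes time $O(NH)$.

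*Generating the events.* For a player $i$ and $1\le h\le H$, consider the hybrid profile in which player $i$ follows $\mu$ for its first $h$ moves. All other moves follow $x$. If $S_\ell$ contains a sequence $\sigma\in\Sigma_i$ of length $h$, then this profile reaches $\ell$ with probability $\mu_\sigma Q_{\ell\sigma}(x)$. By Assumption 2,
$$\sum_\ell r_\ell(x)\le kH.\tag{18}$$
Run a Poisson clock of rate $kHK$. At each tick, draw $(i,h)$ uniformly and draw $\ell$ from the hybrid profile. Trigger an event at $\ell$ if such a $\sigma$ exists. This produces exactly the intensity $Kr_\ell(x)$.

The remaining intensities $Kr_\ell(w^\ell)$ are constant between events. A second clock generates them from a binary tree of partial sums, at cost $O(\log N)$ per event.

*Counting the events.* Call an event at $\ell$ *ordinary* if $r_\ell(w^\ell)\le2r_\ell(x)+1/N$ just before it. By (18), ordinary events have total intensity at most $K(3kH+1)$. Their expected number is at most $4kHKT$.

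Any other event starts with $r_\ell(w^\ell)>1/N$ and at least halves this quantity. Since $r_\ell\le H$, a leaf has at most $1+\log_2(HN)$ such events in a row within a round. Each such run follows an ordinary event at that leaf or the start of a round. The expected number of events is therefore
$$O\big((RN+kHKT)\log(HN)\big).$$
Each event or tick costs $\tilde O(H+t_{\rm s})$, which proves the lemma. ∎

### Proof of Corollary 1

Transform the game as in Section 3, so that $t_{\rm s}=\tilde O(H)$. We have $R=\tilde O(k)$, $\ K=\tilde O(k\sqrt{HNn})$ and $T=\tilde O(kH^2/\epsilon)$. Thus
$$kHKT=\tilde O\big(k^3H^{7/2}\sqrt{Nn}/\epsilon\big).$$
Theorem 2 and Lemma 4 give the result. ∎

## C GAMES OF ARBITRARY DEPTH

### Proof of Lemma 5

A strategy set is the convex hull of its pure strategies. It therefore suffices to make the linear map send the new pure strategies onto the original ones. We use induction on $g$. For $g=0$, keep the problem unchanged.

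For $g\ge1$, view the information sets as a forest, in which the parent of $J$ is the information set of $p(J)$. While possible, mark a lowest node whose remaining subtree has more than $b^{g-1}$ nodes, and cut off that subtree. This marks at most $b$ nodes. Mark all their lowest common ancestors as well, for a total of at most $2b$.

Each connected component $Z$ of unmarked nodes has at most $b^{g-1}$ nodes. At most one marked node has its parent in $Z$, since otherwise the lowest common ancestor of two marked nodes would lie in $Z$. If there is such a node $J$, call $\tau=p(J)$ the *exit* of $Z$.

To *force* an action, delete its information set and everything below the other action, and identify the chosen sequence with its parent sequence. For a component $Z$ with exit $\tau$, define two decision problems:

- $Z^1$ is obtained by forcing every action of $Z$ on the path to $\tau$, including the last.
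- $Z^0$ is obtained by forcing the other action at the information set of $\tau$.

The pure strategies of $Z^a$ are exactly the pure strategies of $Z$ with $x_\tau=a$.

Keep the marked information sets. Replace each component without an exit by its inductively constructed version. Replace each component with an exit by a new binary information set. Below its action $0$, attach the inductive version of $Z^0$. Below its action $1$, attach both $J$ and the inductive version of $Z^1$.

The empty sequence and the sequences of marked information sets represent themselves. A sequence of a component is represented by all its representatives in the one or two inductive versions. Here the empty sequence of a version is identified with the sequence to which the version is attached, and deleted sequences contribute nothing.

When a component with an exit is reached, a new pure strategy chooses $a$ and then an arbitrary pure strategy of $Z^a$. It reaches $J$ exactly when $a=1$. These are precisely the original choices, so the map sends pure strategies onto pure strategies.

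Each list has at most $2\cdot2^{g-1}$ entries. With $r$ marked nodes, the number of information sets is at most $2r+2\cdot2^{g-1}(m-r)\le2^gm$. A path meets at most $2r\le4b$ marked or new information sets, followed by at most one inductive version. This gives the depth bound. Each level of the recursion takes linear time and at most doubles the total size, which gives the time bound. ∎

### Proof of Theorem 3

Make the game binary as in Section 3, and split chance nodes into binary ones as well. Apply Lemma 5 to each player with $g=\lceil\sqrt{\log_2n}\rceil$ and $b=2^g$.

Replace each leaf $\ell$ by the copies $(\ell,\sigma'_1,\dots,\sigma'_k)$ with $\sigma'_i\in\mathrm{Rep}(\sigma_i(\ell))$. Each copy has last sequences $\sigma_i'$ and keeps the chance weight and payoffs of $\ell$. If $x'$ maps to $x$, the probabilities of the copies under $x'$ sum to $P_\ell(x)$. Hence utilities are preserved and Assumption 2 holds. Since the strategy maps are onto, an $\epsilon$-CCE of the new game maps to an $\epsilon$-CCE of the original game.

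Assumptions 1 and 3 hold with
$$N'=O(2^{gk}N),\qquad n'=O(2^gn),\qquad H'=k(4bg+1).$$

It remains to draw a leaf without walking down the original tree. The probability of reaching a node is its chance weight times $k$ coordinates of $x$. It can therefore be evaluated in time $O(k2^gH')$.

A binary tree with at least two nodes has an edge whose removal leaves at most three quarters of the nodes in each part. Split the game tree recursively in this way, which takes time $\tilde O(N)$ and produces $O(\log N)$ levels. Every part is a full subtree with $O(\log N)$ disjoint full subtrees removed. The probability that play ends in the part is the reach probability of its root, minus those of the removed roots.

Descending through the levels thus draws $\ell$ using $O(\log^2N)$ evaluations. Then draw each $\sigma_i'\in\mathrm{Rep}(\sigma_i(\ell))$ independently with probability $x'_{\sigma'_i}/x_{\sigma_i(\ell)}$. So Assumption 4 holds with $t_{\rm s}=\tilde O(k2^gH')$.

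For fixed $k$, the quantities $N'/N$, $\ n'/n$, $\ H'$ and $t_{\rm s}$ are all $2^{O(\sqrt{\log n})}$, up to logarithmic factors. Theorem 2 and Lemma 4, applied to the new game, complete the proof. ∎
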